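# An $N^{3/4}$ Lower Bound on the Selection Mistakes of Generalized Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized regularized dual averaging (gRDA) learns a sparse model online with a constant step size $\gamma$ and a growing soft threshold. Chao and Cheng (2019) justified the threshold $c_0\sqrt\gamma\,(n\gamma)^\mu$, $1/2<\mu<1$, for orthogonal least squares, and conjectured that it is a universal recipe. We determine how far this recipe, or any other, can go. For smooth likelihood losses, an inactive coordinate $j$ is selected with long-run frequency $\sqrt{\pi\gamma}\,|b_j|+o(\sqrt\gamma)$. The explicit constant $b_j$ does not depend on $c_0$ or $\mu$, and can be nonzero even when the Hessian is diagonal. We then exhibit a logistic regression with two covariates on which every step size and every nondecreasing threshold, even a data-driven one, give the wrong sign pattern on order $N^{3/4}$ of the first $N$ iterations. This bound is sharp, and $\mu=1/2$ is the only exponent in $(0,1)$ that attains it. If the threshold may decrease, the optimal order is exactly $N^{1/2}$, and no symmetric regularizer does better.

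## 1. Introduction

A model trained on a data stream is often used while it is still being trained. It is then desirable that its iterates be sparse and select the right variables. Regularized dual averaging (Xiao, 2010) produces sparse iterates by thresholding a running sum of gradients. For a loss $f$ and data $Z_1,Z_2,\dots$, the $\ell_1$ version of its generalization by Chao and Cheng (2019) is

$$
v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}),\qquad w_n=\operatorname{soft}(v_n,g_n),\qquad v_0=0, \tag{gRDA}
$$

where $\operatorname{soft}(v,g)_j=\operatorname{sgn}(v_j)(|v_j|-g)_+$. Apart from a time delay, which is zero in their experiments, they propose the threshold

$$
g_n=c_0\sqrt\gamma\,(n\gamma)^\mu. \tag{1.1}
$$

Their Theorem 4.2 treats least squares with a diagonal Hessian, letting first $\gamma\to0$ and then $n\gamma\to\infty$. The inactive coordinates are eliminated if $\mu>1/2$, and the active ones are asymptotically unbiased if $\mu<1$. They conjecture that (1.1) serves for general learning tasks.

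This paper asks how reliable the selection can be at a positive step size. With $w^*$ the risk minimizer, we count the **selection mistakes**

$$
M_N=\#\{0\le n\le N:\ \operatorname{sgn}(w_n)\ne\operatorname{sgn}(w^*)\}.
$$

Our first contribution is to show that (1.1) has an error floor, and to compute it. The mechanism can be described informally as follows. An inactive coordinate of $v_n$ feels no restoring force inside $[-g_n,g_n]$. Under a non-quadratic loss, the fluctuations of the active coordinates give it a drift of order $\gamma^2$ per step, which outruns a sublinear threshold. Each false selection pushes it back by about $\gamma^{3/2}$. False selections therefore recur with frequency of order $\sqrt\gamma$.

Our second contribution, and the main result, is that no nondecreasing threshold avoids this floor. On one fixed logistic regression,

$$
\mathbb E M_N\ \ge\ cN\min\{1,\ \sqrt\gamma+(N\gamma)^{-1/2}\}\ \ge\ cN^{3/4}
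$$

for every $N$, every $\gamma$ and every nondecreasing threshold rule. The rule may use the past data and may know $w^*$. We prove a matching upper bound for general smooth convex problems.

Our third contribution locates the obstruction. A threshold that occasionally drops to zero makes only $O(\sqrt N)$ mistakes. This order cannot be improved by any regularizer that treats the coordinates symmetrically, convex or not.

Section 2 gives the assumptions and the example. Section 3 analyzes (1.1), Section 4 treats arbitrary tuning, and Section 5 concludes. All proofs are in the supplementary material.

**Related works.** With decreasing step sizes and under nondegeneracy, dual averaging identifies the active manifold (Lee and Wright, 2012; Duchi and Ruan, 2021). For the batch Lasso, selection consistency is governed by the irrepresentable condition (Zhao and Yu, 2006). When that condition fails, Fadili et al. (2019) confine the support to a larger set. Chao et al. (2020) study (1.1) for neural networks, over finite time as $\gamma\to0$. Recent online methods obtain sparsity by explicit support updates or by hard thresholding (Shen, Zhang and Zhou, 2026; Zhou and Lin, 2026). We know of no earlier lower bound on the selection mistakes of dual averaging that is uniform in the tuning.

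The $O(\gamma)$ stationary bias of stochastic gradient descent (SGD) was computed by Dieuleveut, Durmus and Bach (2020). Our vector $b$ is their coefficient with the fluctuations confined to the true support. Second-order drifts also govern SGD along flat directions (Blanc et al., 2020; Li, Wang and Arora, 2022). Measuring the dual variable in the inverse Hessian norm follows Flammarion and Bach (2017). Alternating dense and sparse phases is a known training technique (Peste et al., 2021).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $a_\pm=\max(\pm a,0)$ and $\sigma(a)=1/(1+e^{-a})$. Let $s=\operatorname{sgn}(w^*)$ and let $S\subset\{1,\dots,d\}$ be the support of $w^*$, with $S$ and $S^c$ nonempty. Positive constants $c,C$ may change from line to line. They may depend on the learning problem, and on $c_0,\mu$ when (1.1) is used, but never on $\gamma$ or $N$. The symbol $\asymp$ means equality up to such constants.

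## 2. Setting and an example

Let $G(w)=\mathbb E\nabla f(w;Z)$ and $\Sigma(w)=\operatorname{Cov}\nabla f(w;Z)$. We use three conditions.

**(B)** The $Z_n$ are i.i.d., and $|\nabla f|$ is bounded.

**(G)** $G$ is the gradient of a convex function, is Lipschitz, and is $C^3$ near $w^*$. Moreover $G(w^*)=0$ and $H=\nabla G(w^*)$ is positive definite.

**(N)** $\Sigma(\cdot)$ is Lipschitz and $\Sigma=\Sigma(w^*)$ is positive definite.

These conditions hold, with $\Sigma=H$, for every well-specified logistic regression whose covariates are bounded and span $\mathbb R^d$.

Let $(\mathcal F_n)$ be a filtration such that $Z_n$ is $\mathcal F_n$-measurable and $Z_{n+1}$ is independent of $\mathcal F_n$. A **threshold rule** is any adapted sequence $g_n\ge0$. It may depend on $N$, $\gamma$ and the law of the data.

**Example 2.1 (A superfluous quadratic term).** Let $\xi$ be uniform on $\{1,2\}$, and let $Y\in\{0,1\}$ satisfy

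$$
X=(\xi,\xi^2)^\top,\qquad \mathbb P(Y=1\mid X)=\sigma(X^\top w^*),\qquad w^*=(\theta,0)^\top,\quad\theta=\log3 .
$$

The two success probabilities are $3/4$ and $9/10$. The logistic loss has gradient $\nabla f=X(\sigma(X^\top w)-Y)$. Here $\eta:=H_{21}/H_{11}=121/73>1$, so the irrepresentable condition fails.

## 3. Long-run analysis of the power threshold

In this section (B), (G) and (N) hold, and $g_n$ is given by (1.1) with fixed $c_0>0$ and $0<\mu<1$. Put $\kappa=\min(\mu,1-\mu)$.

**Theorem 3.1 (Upper bound).** *For all sufficiently small $\gamma$ and all $N\ge1$,*

$$
\mathbb EM_N\le C\{N\sqrt\gamma+N(N\gamma)^{-\kappa}+\gamma^{-1}\log(1/\gamma)\}.
$$

*In particular, $\mu=1/2$ and $\gamma=N^{-1/2}$ give $\mathbb EM_N\le CN^{3/4}$.*

See Section S.2 for a proof. No orthogonality or irrepresentable condition is needed.

We next identify the term that is linear in $N$. Let $\Gamma$ be the $d\times d$ matrix supported on $S\times S$ with $H_{SS}\Gamma_{SS}+\Gamma_{SS}H_{SS}=\Sigma_{SS}$. Define

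$$
b=-\frac12H^{-1}\sum_{i,k}\Gamma_{ik}\,\partial_i\partial_kG(w^*). \tag{3.1}
$$

When $\Sigma=H$, this is $b=-\frac14H^{-1}\sum_{i\in S}\partial_i^2G(w^*)$.

**Theorem 3.2 (False selection floor).** *Let $\gamma\to0$, and let $N=N(\gamma)$ satisfy $\sqrt\gamma\,(N\gamma)^\kappa\to\infty$. For $j\notin S$, put $p_j=N^{-1}\sum_{n<N}\mathbb P(w_{n,j}\ne0)$.*

*(a) If $b_j\ne0$, then $p_j\asymp\sqrt\gamma$.*

*(b) If $\Sigma=H$, then $p_j/\sqrt\gamma\to\sqrt\pi\,|b_j|$.*

See Section S.2 for a proof. The horizon $N(\gamma)$ may be arbitrarily large, so the theorem covers letting $N\to\infty$ first. If $b_j\neq0$, then at every small fixed step size the frequency of false selection stays bounded away from zero.

**Remark 3.3 (A diagonal Hessian does not help).** In Example 2.1, the identity $\sigma''=\sigma'(1-2\sigma)$ turns (3.1) into $X^\top b=\frac14(2\sigma(\theta\xi)-1)\xi^2$ for $\xi=1,2$. Hence $b_2=11/40$. Replacing the second covariate by $\xi^2-\eta\xi$ makes $H$ diagonal and leaves $b_2$ unchanged. Both models have the floor $\frac{11}{40}\sqrt{\pi\gamma}$.

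By contrast, (3.1) gives $b=0$ for a quadratic risk. This is why least squares does not reveal the effect.

## 4. Limits under arbitrary tuning

### 4.1. Nondecreasing thresholds

One might try to outrun the drift with a faster threshold, or to raise the threshold whenever a false selection is imminent. Neither works in general.

**Theorem 4.1 (Lower bound).** *In Example 2.1 there is an absolute constant $c>0$ such that, for every $N\ge1$, every $\gamma>0$ and every nondecreasing threshold rule,*

$$
\mathbb EM_N\ge cN\min\{1,\sqrt\gamma+(N\gamma)^{-1/2}\}\ge cN^{3/4}.
$$

See Section S.3.2 for a proof. The theorem covers (1.1) with any constant, positive exponent and delay. It also covers constant step regularized dual averaging, where $g_n=c_0n\gamma$.

**Corollary 4.2 (The optimal exponent).** *In Example 2.1, the threshold (1.1) with fixed $c_0>0$ and $0<\mu<1$ satisfies*

$$
\inf_{\gamma>0}\mathbb EM_N\asymp N^{(1+\kappa)/(1+2\kappa)} .
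$$

See Section S.3.3 for a proof. The exponent equals $3/4$ only at $\mu=1/2$, the endpoint excluded from the range recommended by Chao and Cheng.

### 4.2. General regularizers and decreasing thresholds

**Theorem 4.3 (Lower bound for all symmetric regularizers).** *In Example 2.1, keep the recursion for $v_n$, and let $w_n$ be any adapted minimizer of $\Psi_n(w)-\langle v_n,w\rangle$. Here $\Psi_n:\mathbb R^2\to(-\infty,\infty]$ is any proper, possibly random function that is invariant under permutations and sign changes of the coordinates. Then $\mathbb EM_N\ge c\sqrt N$ for every $\gamma>0$, with $c$ absolute.*

See Section S.3.1 for a proof. The class contains all threshold rules, the elastic net, folded concave penalties and top-$k$ magnitude pruning of $v_n$.

The bound is attained by a **restart rule** with parameters $a,t_1,t_2>0$, which repeats the following cycle.

1. For $\lceil t_1/\gamma\rceil$ steps, use $g_n=0$.
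2. For $\lceil t_2/\gamma\rceil$ steps, use $g_n=0$ with probability $a$ and $g_n=a$ otherwise, by independent coin tosses.
3. Use $g_n=a$ until $v_n$ is farther than $a/2$ from its value at the start of this phase.

**Theorem 4.4 (Restarts are optimal).** *Under (B) and (G), there are $a,t_1,t_2$, independent of $N$, such that the restart rule with $\gamma=N^{-1/2}$ has $\mathbb EM_N\le C\sqrt N$.*

See Section S.3.4 for a proof. Table 4.1 collects the results.

| Class of algorithms | Best order of $\mathbb EM_N$ |
|---|---|
| Threshold (1.1), fixed $\mu\in(0,1)$ | $N^{(1+\kappa)/(1+2\kappa)}$ |
| All nondecreasing threshold rules | $N^{3/4}$ |
| All threshold rules | $N^{1/2}$ |
| All symmetric regularizers | $N^{1/2}$ |

*Table 4.1. Each order is achievable under (B), (G) and (N), and is unimprovable in Example 2.1.*

## 5. Discussion and future works

These results do not contradict the theorems of Chao and Cheng, since the floor vanishes in their limit. They refute the conjectured universality of (1.1) if it is read as consistent selection at a fixed step size. They also show that retuning a growing threshold cannot repair it.

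The barriers are algorithmic. In Example 2.1 the maximum likelihood estimator is a continuous function of two sample proportions. Thresholding it at $1/2$ makes $O(1)$ expected mistakes, by Hoeffding's inequality.

Our bounds concern the iterates at which gradients are evaluated, started from the origin. They do not restrict post-processing of the final iterate. Growing dimension, unbounded gradients and non-convex losses remain to be studied.

---

# SUPPLEMENTARY MATERIAL

Throughout, $\epsilon=\sqrt\gamma$, $T=N\gamma$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The time index $n$ is often dropped.

## S.1. Estimates for the power threshold

Work in the setting of Section 3, with $\gamma$ small and $T\ge1$. Put

$$
\lambda=\epsilon+T^{-\kappa},\qquad t=n\gamma,\qquad\Delta\phi=\phi_{n+1}-\phi_n,\qquad\mathcal A\phi=\gamma^{-1}\mathbb E_n\Delta\phi .
$$

We consider only $t\ge1$, where $g\ge c_0\epsilon$ and $0\le\Delta g\le C\gamma\epsilon t^{\mu-1}$. Define

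$$
e=w-w^*,\quad W=e/\epsilon,\quad z=(v-w)/g,\quad y=v-w^*-gs=e+g(z-s),\quad x=y_S/\epsilon .
$$

The vector $z$ is a subgradient of $\|\cdot\|_1$ at $w$. Convexity and Taylor's formula give, for all $w$,

$$
\langle e,G(w)\rangle\ge c\min(|e|^2,|e|),\qquad |e-H^{-1}G(w)|\le C|e|^2. \tag{S.1}
$$

We use the Bregman divergence

$$
D=\tfrac12|w|^2-\langle w^*,v\rangle+\tfrac12|w^*|^2+g\|w^*\|_1=\tfrac12|e|^2+g\sum_{i\in S}|w_i^*|(1-s_iz_i),
$$

and set $U=1+D/\gamma$. The second expression for $D$ shows that

$$
|W|^2\le2U,\qquad|x-W_S|\le C\epsilon U,\qquad|y|\le Cg\sqrt U,\qquad U\ge c/\gamma\ \text{ if }\operatorname{sgn}(w_S)\ne s_S. \tag{S.2}
$$

Let $\tau$ be the first $n\ge1/\gamma$ with $U_n\le K$, for a large constant $K$. Write

$$
\bar{\mathbb E}\phi=N^{-1}\,\mathbb E\sum_{\tau\le n<N}\phi_n,\qquad\bar{\mathbb P}(E)=\bar{\mathbb E}1_E .
$$

Below, "telescoping" refers to the identity $T\,\bar{\mathbb E}\mathcal A\phi=\mathbb E[\phi_N-\phi_\tau;\tau<N]$.

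**Lemma S.1 (Moments).**

*(a) $|\Delta U|\le C\epsilon\sqrt U$ and $\mathcal AU\le C-c\min(U,1/\gamma)$.*

*(b) $\mathbb E[\gamma\tau]\le C\log(1/\gamma)$.*

*(c) $\mathbb E[U_N^4;\tau<N]\le CT$, and $\bar{\mathbb E}[U^3t^{-a}]\le CT^{-a}$ for each fixed $a\in[0,1)$.*

**Proof.** As a function of $(v,g)$, $D$ has the Lipschitz gradient $(e,\|w^*\|_1-\|w\|_1)$. Hence $|\Delta D|\le C\gamma|e|+C\gamma^2$ and

$$
\mathbb E_n\Delta D\le-\gamma\langle e,G\rangle+C\gamma\epsilon|e|+C\gamma^2\le-c\gamma\min(|e|^2,|e|)+C\gamma^2 .
$$

If the signs on $S$ are correct, then $D=|e|^2/2$. Otherwise $|e|\ge c$. In both cases $\min(|e|^2,|e|)\ge c\min(D,1)$, which proves (a).

When $U>K$, concavity and (a) give

$$
\mathcal A(\log U+\gamma U)\le-c\,(U^{-1}+\gamma)\min(U,1/\gamma)\le-c .
$$

Since $U\le C/\gamma$ at $n=\lceil1/\gamma\rceil$, optional stopping proves (b).

By (a), $\mathcal AU^4\le U^3(C-c\min(U,1/\gamma))\le C-U^3$. Telescoping proves (c) with $a=0$ at every horizon. Summation by parts then gives the case $a>0$. ∎

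Put $A=\|W_{S^c}\|_1+\epsilon U+t^{\mu-1}$, so that $A\le CU$.

**Lemma S.2 (Size of the inactive coordinates).** *We have*

$$
\bar{\mathbb E}\|w_{S^c}\|_1\le\bar{\mathbb E}\langle y/g,\ e-H^{-1}G(w)\rangle+C\epsilon T^{-\kappa}. \tag{S.3}
$$

*Consequently $\bar{\mathbb E}A\le C\lambda$ and $\bar{\mathbb E}[UA]\le C\sqrt\lambda$.*

**Proof.** Let $Q=\frac12y^\top H^{-1}y$. Then $\mathbb E_n\Delta Q\le-\gamma\langle y,H^{-1}G\rangle+C|y|\Delta g+C\gamma^2$. Monotonicity of the subdifferential gives

$$
\langle y,e\rangle\ge|e|^2+g\|w_{S^c}\|_1. \tag{S.4}
$$

Also $C|y|\Delta g\le\gamma|e|^2+C\gamma^2+Cg\Delta g$. Since $g$ is nondecreasing,

$$
\mathbb E_n\Delta(Q/g)\le-\gamma\|w_{S^c}\|_1+\gamma\langle y/g,e-H^{-1}G\rangle+C\Delta g+C\gamma^2/g .
$$

Telescope, using $Q_\tau/g_\tau\le Cg_N\le C\epsilon T^\mu$ and $\sum\gamma^2/g_n\le C\epsilon T^{1-\mu}$. This proves (S.3).

The inner product in (S.3) is at most $C\gamma U^{3/2}$, so $\bar{\mathbb E}A\le C\lambda$. Finally, $(\bar{\mathbb E}[UA])^2\le\bar{\mathbb E}A\cdot\bar{\mathbb E}[U^2A]\le C\lambda$. ∎

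For $j\notin S$ and $\varsigma=\pm1$, define

$$
R=(v_j-\varsigma g)/\epsilon-H_{jS}H_{SS}^{-1}x .
$$

Its increment is $-\epsilon\ell^\top\nabla f$ plus a constant multiple of $\Delta g/\epsilon$, where $\ell_j=1$ and $(H\ell)_S=0$. By (S.1) and the Lipschitz properties of $G$ and $\Sigma(\cdot)$,

$$
|\Delta R|\le C\epsilon,\qquad|\mathcal AR|\le C\min(A,\sqrt U),\qquad\mathbb E_n(\Delta R)^2\ge\gamma(c-CA). \tag{S.5}
$$

**Lemma S.3 (Time spent near the threshold).**

*(a) $\bar{\mathbb E}[r/(r^2+R^2)]\le C\lambda$ for all $r\ge1$. In particular, $\bar{\mathbb P}(|R|\le r)\le Cr\lambda$.*

*(b) $\bar{\mathbb E}[U;\operatorname{sgn}(w)\ne s]\le C\lambda$.*

**Proof.** Take $\psi$ with $\psi'(R)=\arctan(R/r)$. Then $\psi''=r/(r^2+R^2)\le1$, and $\psi''$ changes by a bounded factor in one step. By (S.5), $\mathcal A\psi(R)\ge c\psi''(R)-CA$. Doob's decomposition gives

$$
\mathbb E[|R_N-R_\tau|;\tau<N]\le CT\,\bar{\mathbb E}A+C\sqrt T\le CT\lambda .
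$$

Since $\psi$ is Lipschitz, telescoping proves (a).

For (b), let $\Theta=U/(U+R^2/r^2)$ and $\Xi=U\Theta$. Differentiation gives, uniformly in $r\ge1$,

$$
\Theta\le\Xi_U\le2\Theta,\qquad|\Xi_R|\le\Theta\sqrt U/r,\qquad U|\Xi_{UU}|+\sqrt U|\Xi_{UR}|+|\Xi_{RR}|\le C\Theta .
$$

Along one step, $U$ and $\Theta$ change by factors $1+O(\epsilon)$. Lemma S.1(a) and (S.5) therefore yield

$$
\mathcal A\Xi\le\Theta\{C-c\min(U,1/\gamma)+CU/r\}.
$$

Fix a large constant $r$ and use $\min(U,1/\gamma)\ge U-\gamma U^2$. Since $C-cU$ is positive only for bounded $U$, we obtain

$$
\mathcal A\Xi\le-c\,\Xi+C/(1+R^2)+C\gamma U^2 .
$$

Telescoping and (a) give $\bar{\mathbb E}\Xi\le C\lambda$.

If $\varsigma w_j>0$ and $U\le1/\gamma$, then $|R|\le C\sqrt U$ by (S.2), so $U\le C\Xi$. Sum over $j$ and $\varsigma$. Every remaining mistake has $U\ge c/\gamma$, and $\bar{\mathbb E}[U;U\ge c/\gamma]\le C\gamma$. ∎

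## S.2. Proofs for Section 3

**Proof of Theorem 3.1.** The claim is trivial if $T<1$. Otherwise $\mathbb EM_N\le1+\mathbb E\tau+N\bar{\mathbb P}(\operatorname{sgn}(w)\ne s)$. Apply Lemmas S.1(b) and S.3(b). ∎

The exact constant requires a Liouville property, which we prove by the cutoff argument of Yau (1976).

**Lemma S.4.** *Let $m=e^{-V}$ on $\mathbb R^k$, where $V\ge0$ has a Lipschitz gradient. Let $\mathcal L\psi=(2m)^{-1}\operatorname{div}(mP\nabla\psi)$, with $P$ a constant positive definite matrix. Suppose a Radon measure $\nu\ge0$ satisfies $\int\mathcal L\psi\,d\nu=0$ for all $\psi\in C_c^\infty$, and $\nu(B_r)\le Cr$ for centered balls of radius $r\ge1$. Then $\nu$ has a density that is a constant multiple of $m$.*

**Proof.** We use the following case of the regularity theorem of Bogachev, Krylov and Röckner (2001). If the diffusion matrix is constant and positive definite and the drift is locally bounded, then a locally finite measure solving $\mathcal L^*\nu=0$ has a continuous density in $W^{1,2}_{\rm loc}$.

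Write this density as $hm$. Then $\int\langle\nabla h,P\nabla\psi\rangle m=0$ for compactly supported $\psi\in W^{1,2}$. Take $\psi=\chi^2(h+\delta)^{p-1}$, where $p=1-1/(2k)$ and $0<\delta<1$. The cutoff $\chi$ equals $1$ on $B_r$, vanishes outside $B_{2r}$, and has $|\nabla\chi|\le C/r$. Cauchy–Schwarz gives

$$
\int\chi^2(h+\delta)^{p-2}|\nabla h|^2m\le C\int|\nabla\chi|^2(h+\delta)^pm .
$$

Letting $\delta\to0$ and using Hölder's inequality,

$$
\int_{B_r}(h+1)^{p-2}|\nabla h|^2m\le Cr^{-2}\,\nu(B_{2r})^p\,r^{k(1-p)}\le Cr^{-1/2}.
$$

Let $r\to\infty$ to see that $h$ is constant. ∎

**Proof of Theorem 3.2.** The hypothesis gives $T^{-\kappa}=o(\epsilon)$, $\lambda\asymp\epsilon$ and $\mathbb E\tau/N=o(\epsilon)$. Hence $\bar{\mathbb E}1\to1$ and $p_j=\bar{\mathbb P}(w_j\ne0)+o(\epsilon)$.

**Step 1. Second moments.** Let $\zeta$ be either $1$ or a coordinate of $z$. Then $|\zeta|\le1$ and $|\Delta\zeta|\le C\gamma/g$. We have

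$$
\mathcal Ax=-H_{SS}x+O(A),\qquad\gamma^{-1}\mathbb E_n[\Delta x\Delta x^\top]=\Sigma_{SS}+O(A),\qquad|x|\le CU .
$$

Therefore

$$
\mathcal A(\zeta xx^\top)=\zeta(\Sigma_{SS}-H_{SS}xx^\top-xx^\top H_{SS})+O(UA+U^2/g).
$$

The error has average $O(\sqrt\lambda+\epsilon^{-1}T^{-\mu})=o(1)$. By telescoping, the left side has average $O(T^{-1/2})$. The map $M\mapsto H_{SS}M+MH_{SS}$ is invertible, and $W$ differs by $O(A)$ from $x$ padded with zeros. Thus $\bar{\mathbb E}[\zeta WW^\top]=\bar{\mathbb E}[\zeta]\,\Gamma+o(1)$. Expanding $G$ to second order, with remainder $O(|e|^3)$, gives

$$
\bar{\mathbb E}[\zeta(e-H^{-1}G)]=\gamma\,\bar{\mathbb E}[\zeta]\,b+o(\gamma). \tag{S.6}
$$

**Step 2. First absolute moments.** We have $\mathcal Av=-G$ and $|v-w^*|\le C(\epsilon\sqrt U+g)$. Telescoping gives $|\bar{\mathbb E}G|\le C\epsilon(T^{1/8}+T^\mu)/T=o(\gamma)$. So (S.6) with $\zeta=1$ yields $\bar{\mathbb E}w_j=\gamma b_j+o(\gamma)$ for $j\notin S$.

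In (S.3), write $y/g=(z-s)+e/g$. By (S.2), $(z-s)_S=O(\gamma U)$ and $e/g=O(\sqrt U\,t^{-\mu})$. Both contribute $o(\gamma)$. By (S.6),

$$
\sum_{j\notin S}\bar{\mathbb E}|w_j|\le\gamma\sum_{j\notin S}b_j\,\bar{\mathbb E}z_j+o(\gamma)\le\gamma\sum_{j\notin S}|b_j|+o(\gamma).
$$

Each term on the left is at least $|\bar{\mathbb E}w_j|=\gamma|b_j|+o(\gamma)$. Hence

$$
\bar{\mathbb E}|W_j|=\epsilon|b_j|+o(\epsilon),\qquad j\notin S. \tag{S.7}
$$

Cauchy–Schwarz and Lemma S.3(b) give

$$
c\lambda^{-1}(\bar{\mathbb E}|W_j|)^2\le\bar{\mathbb P}(w_j\ne0)\le C\lambda, \tag{S.8}
$$

which proves (a).

**Step 3. The law near the threshold.** Assume $\Sigma=H$. Take a nonempty $J\subset S^c$ and signs $(\varsigma_j)_{j\in J}$, and let $I=S\cup J$. Define $u\in\mathbb R^I$ and $\omega(u)\in\mathbb R^I$ by

$$
u_S=x,\quad u_j=(v_j-\varsigma_jg)/\epsilon,\qquad\omega_S=u_S,\quad\omega_j=\varsigma_j(\varsigma_ju_j)_+ .
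$$

By Lemma S.3(a), the measures $\epsilon^{-1}\bar{\mathbb P}(u\in\cdot)$ give mass at most $Cr$ to $B_r$ for $r\ge1$. Pass to a subsequence along which they converge vaguely, for all $J$ and all signs, to measures $\nu_{J,\varsigma}$.

We claim that $\nu_{J,\varsigma}$ is a multiple of $e^{-|\omega(u)|^2}du$, and that it is zero if $|J|\ge2$. The second assertion is an analogue of the boundary property of Reiman and Williams (1988). We use downward induction on $|J|$.

Fix $\psi\in C_c^\infty(\mathbb R^I)$, and let $\mathcal K$ be the closed unit neighborhood of its support. Put

$$
\mathcal L\psi=\tfrac12\operatorname{tr}(H_{II}\nabla^2\psi)-\langle H_{II}\,\omega,\nabla\psi\rangle .
$$

On $\{u\in\mathcal K\}$ we have $W_J=\omega_J(u)$ once $t$ exceeds a constant, because $g/\epsilon=c_0t^\mu$. Taylor's formula gives

$$
|\mathcal A\psi(u)-\mathcal L\psi(u)|\le C\,1\{u\in\mathcal K\}\Big(\epsilon U+\sqrt U\,t^{\mu-1}+\sum_{k\notin I}|W_k|\Big),
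$$

where the middle term also covers the bounded range of $t$ just excluded.

The first error term has average $O(\epsilon^{3/2})$ by Cauchy–Schwarz. The second has average $O(T^{\mu-1})=o(\epsilon)$. For $k\notin I$ and any fixed $L$, Lemma S.3(b) and the induction hypothesis for $J\cup\{k\}$ give

$$
\bar{\mathbb E}[|W_k|;u\in\mathcal K]\le C\epsilon/L+L\,\bar{\mathbb P}(u\in\mathcal K,\ 0<|W_k|\le L)=C\epsilon/L+o(\epsilon).
$$

So the whole error has average $o(\epsilon)$. Telescoping gives $\bar{\mathbb E}\mathcal A\psi=O(1/T)=o(\epsilon)$, and hence $\int\mathcal L\psi\,d\nu_{J,\varsigma}=0$.

Lemma S.4 with $V=|\omega|^2$ proves the first assertion. If $|J|\ge2$, then $\int_{B_r}e^{-|\omega|^2}du\ge cr^2$ for large $r$, so the multiple must be zero.

**Step 4. The constant.** Take $J=\{j\}$. On $\{\varsigma w_j>0\}$ we have $u_j=W_j$ and $|u|\le CU$. Lemma S.3(b) gives

$$
\bar{\mathbb E}[1+|W_j|;\ \varsigma w_j>0,\ |u|>L]\le C\epsilon/\sqrt L .
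$$

This tail bound and Step 3 show that, for some $k_\varsigma\ge0$,

$$
\frac{\bar{\mathbb P}(\varsigma w_j>0)}\epsilon\to k_\varsigma\int_0^\infty e^{-a^2}da,\qquad
\frac{\bar{\mathbb E}(\varsigma W_j)_+}\epsilon\to k_\varsigma\int_0^\infty ae^{-a^2}da .
$$

The first integral is $\sqrt\pi$ times the second. Summing over $\varsigma$ and using (S.7) gives $p_j/\epsilon\to\sqrt\pi|b_j|$. The limit does not depend on the subsequence, which proves (b). ∎

## S.3. Proofs for Section 4

In Example 2.1, put $\alpha=\sigma(w_1+w_2)-\frac34$ and $\beta=\sigma(2w_1+4w_2)-\frac9{10}$. Then $G_1=\alpha/2+\beta$ and $G_2=\alpha/2+2\beta$.

If $p=\sigma(a)$, then $\sigma(2a)=p^2/(p^2+(1-p)^2)$. Expanding gives

$$
25\Big(\sigma(2a)-\frac9{10}\Big)-24\Big(p-\frac34\Big)=-\frac{(48p+8)(p-3/4)^2}{p^2+(1-p)^2}.
$$

Take $a=w_1+w_2$ and use $0<\sigma'\le1/4$. For every $w$,

$$
73(G_2-\eta G_1)=25\beta-24\alpha\le-8\alpha^2+13(w_2)_+ . \tag{S.9}
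$$

Conditioning on $X$ shows that $\Sigma(w)\succeq H$ for every $w$.

Call $n$ **good** if $w_{n,1}>0=w_{n,2}$, and let $I_n$ indicate that $n$ is not good.

### S.3.1. Proof of Theorem 4.3

At a good time, comparing $w_n$ with $(0,\pm w_{n,1})$ gives $v_{n,1}\ge|v_{n,2}|$. Hence $V_n=(\eta v_{n,1}-v_{n,2})/\gamma$ is nonnegative at good times, and also at time $0$. Its increments are bounded, so $V_N\ge-CM_N$.

Write $V_N=\mathcal M_N+\sum_{n<N}(G_2-\eta G_1)(w_n)$, where $\mathcal M$ is a martingale. By (S.9) and the boundedness of $G$,

$$
c\sum_{n<N}(1-I_n)\alpha_n^2-\mathcal M_N\le CM_N. \tag{S.10}
$$

The martingale increments are bounded, and their conditional variances are bounded below. Thus $\mathbb E\mathcal M_N^2\ge cN$ and $\mathbb E\mathcal M_N^4\le CN^2$. Hölder's inequality gives

$$
C\,\mathbb EM_N\ge\mathbb E(\mathcal M_N)_-=\tfrac12\mathbb E|\mathcal M_N|\ge c\sqrt N.\qquad∎
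$$

### S.3.2. Proof of Theorem 4.1

In Steps 1–4, assume $T\ge1$ and $\gamma\le\gamma_0$, a small absolute constant. Define

$$
x=\frac{v_1-g-\theta}\epsilon,\qquad u=\frac{v_2-g}\epsilon,\qquad r=\eta x-u,\qquad q=x-u,\qquad h=\min(x,u)_+ .
$$

Split each iteration into a gradient move followed by an increase of $g$. The increase lowers $x$, $u$ and $r$, and leaves $q$ unchanged. It therefore cannot increase any potential used below. In this proof, $\Delta$ denotes the increment due to the gradient move only.

The increments of $x,u,r,q$ are $O(\epsilon)$, with conditional variances at least $c\gamma$. We always have $w_1\le\theta+\epsilon x_+$ and $(w_2)_+=\epsilon u_+$. Since $\mathbb E_n\Delta r=\epsilon(G_2-\eta G_1)$ and $\mathbb E_n\Delta q=\epsilon\beta$,

$$
\mathbb E_n\Delta r\le C\gamma u_+,\qquad\mathbb E_n\Delta q\le C\gamma(x_++u_+). \tag{S.11}
$$

At good times, $u\le0$ and $w_1=\theta+\epsilon x>0$. This gives the sharper bounds

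$$
\mathbb E_n\Delta r\le-c\epsilon\gamma(x^2\wedge1),\qquad\mathbb E_n\Delta q\le\gamma(Cx_+-cx_-),\qquad|\mathbb E_n\Delta x|\le C\gamma|x|. \tag{S.12}
$$

Put $m=\gamma\mathbb EM_N+\log(2+T)$. We will show that $m\ge c(\sqrt T+\epsilon T)$.

**Step 1. Overshoots are small on average.** If $h_n>0$, then $I_n=1$ and $\alpha,\beta\ge c\epsilon(h_n\wedge1)$. Both $x$ and $u$ then have drift at most $-c\gamma(h_n\wedge1)$. Following whichever of them is smaller at time $n$, we get

$$
\mathbb E_nh_{n+1}^2\le h_n^2-c\gamma h_n(h_n\wedge1)+C\gamma I_n .
$$

If $h_n=0$, then $h_{n+1}^2\le C\gamma I_{n+1}$. Sum over $n$, using $h_0=0$ and $h_n\le h_n(h_n\wedge1)+I_n$. This yields $\sum_{n<N}\mathbb Eh_n\le C\,\mathbb EM_N$.

**Step 2. Good times with very negative $q$ are rare.** Let $\Lambda=-\log\max(-q,K)$, for a large constant $K$. If $q\ge-K$, then $\Delta\Lambda\le0$. If $q<-K$, then

$$
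\mathbb E_n\Delta\Lambda\le\mathbb E_n\Delta q/|q|+C\gamma/K^2 .
$$

At a good time we have $x\le q$, so (S.12) bounds the right side by $-c\gamma$ once $K$ is large. At other times, $x_+=h$ and $u_+\le h+|q|$, so (S.11) bounds it by $C\gamma(1+h)$.

Since $q_0=-\theta/\epsilon$ and $|q_N-q_0|\le CT/\epsilon$, we have $\Lambda_0-\Lambda_N\le\log(1+CT)$.

Call $n$ **regular** if it is good and $q_n\ge-K$. Summing the increments of $\Lambda$ and using Step 1 gives

$$
\gamma\sum_{n<N}\mathbb E[1+h_n;\ n\text{ not regular}]\le Cm. \tag{S.13}
$$

**Step 3. A nonnegative potential that decreases at regular times.** Let $\rho$ vanish on $(-\infty,-K-1]$ and have derivative $\rho'(q)=(q+K+1)_+\wedge1$. For a constant $L>0$ chosen below, set

$$
\Phi=\log\big(e^{r+L}+e^{\rho(q)/2}\big)\ge0,\qquad p=e^{\rho(q)/2-\Phi}\in(0,1).
$$

Write $\Phi=r+L+\log(1+e^{\rho/2-r-L})$. Along one gradient move, $p$ changes by a bounded factor. Taylor's formula gives, with constants independent of $L$,

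$$
\Delta\Phi\le(1-p)\Delta r+\tfrac12p\rho'(q)\Delta q+Cp\gamma,\qquad|\Delta\Phi-\Delta r|\le Cp\epsilon. \tag{S.14}
$$

If $q>-K-1$, then $\rho(q)\le q+K+1$. Since $\Phi\ge r+L$ and $r=q+(\eta-1)x$, in this region

$$
pe^{\Phi/2}=e^{(\rho-\Phi)/2}\le Ce^{-L/2}e^{-(\eta-1)x/2}. \tag{S.15}
$$

*Arbitrary times.* We have $u_+\le\eta h+r_-$ and $1-p\le1\wedge e^{r+L}$. Hence $(1-p)u_+\le\eta h+L+1$. Where $\rho'(q)>0$, we have $u_+\le h+K+1$, and (S.15) gives $px_+\le C$. By (S.11) and (S.14),

$$
\mathbb E_n\Delta\Phi\le C(1+L)\gamma(1+h). \tag{S.16}
$$

*Regular times.* Here $\rho'(q)=1$. By (S.12) and (S.14), after enlarging $C$,

$$
\mathbb E_n\Delta\Phi\le-c\epsilon\gamma(x^2\wedge1)-p\gamma+p\gamma(C+Cx_+-cx_-).
$$

The function $(C+Cx_+-cx_-)_+e^{-(\eta-1)x/2}$ is bounded on $\mathbb R$, because $\eta>1$. So (S.15) and the second part of (S.14) give

$$
\mathbb E_n\Delta\Phi\le-c\epsilon\gamma(x^2\wedge1)-p\gamma+C\gamma e^{-L/2}e^{-\Phi/2},\qquad
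\mathbb E_n(\Delta\Phi)^2\ge c\gamma-Cp\gamma, \tag{S.17}
$$

again with constants independent of $L$.

We remove the positive term by a concave transformation. For $a\in(0,1)$, let

$$
F(\phi)=\phi+a(1-e^{-\phi/2})+a\sqrt T\,(1-e^{-\phi/\sqrt T}),\qquad\phi\ge0 .
$$

Then $F(0)=0$, $1\le F'\le3$, and

$$
-F''(\phi)=a\big(\tfrac14e^{-\phi/2}+T^{-1/2}e^{-\phi/\sqrt T}\big)\le2a .
$$

As $|\Delta\Phi|\le1$, we have $\Delta F(\Phi)\le F'(\Phi)\Delta\Phi+\frac16F''(\Phi)(\Delta\Phi)^2$. Insert (S.17). First choose $a$ so small that $-p\gamma$ absorbs the term $Cap\gamma$. Then choose $L$ so large that $-ca\gamma e^{-\Phi/2}$ absorbs the term containing $e^{-L/2}$. Both choices are absolute. At regular times we obtain

$$
\mathbb E_n\Delta F(\Phi)\le-c\gamma\big\{\epsilon(x^2\wedge1)+T^{-1/2}e^{-\Phi/\sqrt T}\big\}.
$$

At other times, concavity and (S.16) give $\mathbb E_n\Delta F(\Phi)\le C\gamma(1+h)$. Also $\Phi_0\le C$, since $r_0,q_0\le0$. Summing and using (S.13),

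$$
\max_{n\le N}\mathbb E\Phi_n\le Cm,\qquad
\gamma\sum_{n<N}\mathbb E\big[\epsilon(x_n^2\wedge1)+T^{-1/2}e^{-\Phi_n/\sqrt T};\ n\text{ regular}\big]\le Cm. \tag{S.18}
$$

**Step 4. The two terms of the bound.** Use $e^{-\Phi/\sqrt T}\ge1-\Phi/\sqrt T$ in (S.18). Together with (S.13), this gives

$$
T^{-1/2}(T-Cm-Cm\sqrt T)\le Cm ,
$$

so $\sqrt T\le Cm$.

Next take a smooth nondecreasing function $k$ such that $k'$ has compact support and $k''=-1$ on $[-1,1]$. At regular times, (S.12) and the variance bound give $\mathbb E_n\Delta k(x)\le-c\gamma$ for small $|x|$, and $\mathbb E_n\Delta k(x)\le C\gamma$ for all $x$. Thus

$$
\mathbb E_n\Delta k(x)\le-c\gamma+C\gamma(x^2\wedge1).
$$

At other times $\Delta k(x)\le C\epsilon$, and their expected number is at most $Cm/\gamma$. Since $k$ is bounded, summing and using (S.18) gives $T\le Cm/\epsilon$.

Hence $m\ge c(\sqrt T+\epsilon T)$. For $T$ above an absolute constant $T_0$, the logarithm in $m$ can be absorbed. Dividing by $\gamma$ proves the theorem when $\gamma\le\gamma_0$ and $T\ge T_0$.

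**Step 5. The remaining ranges.** Suppose $T<T_0$. We have $|w_n|\le|v_n|\le Cn\gamma$. So $\beta_n\le-1/4$ for $n\gamma\le t_*$, where $t_*>0$ is absolute. On this range, $(v_{n,1}-v_{n,2})/\gamma$ has bounded increments and drift at most $-1/4$. It is positive at good times, so Azuma's inequality gives $\mathbb P(I_n=0)\le e^{-cn}$. Together with $I_0=1$, this yields $\mathbb EM_N\ge c\min(N,t_*/\gamma)\ge cN$.

Finally suppose $\gamma>\gamma_0$. If $n$ and $n+1$ are both good and $Y_{n+1}=0$, then $w_{n+1,1}\le w_{n,1}-\gamma_0/2$. In that case $\alpha_n^2+\alpha_{n+1}^2\ge c$. Therefore

$$
1\{Y_{n+1}=0\}\le C\sum_{i\in\{n,n+1\}}\big(I_i+(1-I_i)\alpha_i^2\big).
$$

The left side has mean $7/40$. Summing over $n\le N-2$ and taking expectations in (S.10) gives $N-1\le C\,\mathbb EM_N$. Since $M_N\ge1$, the proof is complete. ∎

### S.3.3. Proof of Corollary 4.2

Let $\delta=N^{-\kappa/(1+2\kappa)}$. The choice $\gamma=\delta^2$ in Theorem 3.1 gives $\mathbb EM_N\le CN\delta$.

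For the lower bound, take $N$ large. By Theorem 4.1 we may assume $\mu\ne1/2$, $T\ge\delta^{-2}$ and $\epsilon\le a\delta$, for a small constant $a$. Then $T^{-\kappa}\ge\delta\ge\epsilon/a$ and $\lambda\to0$. Also $\mathbb E[\gamma\tau]=O(\log N)=o(T)$. The bound (S.8) uses only Lemma S.3, so it suffices to prove

$$
\bar{\mathbb E}|W_2|\ge cT^{-\kappa}-C\epsilon. \tag{S.19}
$$

We use $R=(v_2-g)/\epsilon-\eta x$ from Section S.1. It satisfies $R\le CU$ and $|R|\le C(U+t^\mu)$.

If $\mu>1/2$, telescope the inequality $\mathcal AR\ge(\eta-1)\Delta g/(\gamma\epsilon)-C(|W_2|+\epsilon U)$. This gives

$$
CT^{1/4}+C\,\mathbb E(\gamma\tau)^\mu\ge cT^\mu\,\mathbb P(\tau<N)-CT(\bar{\mathbb E}|W_2|+\epsilon).
$$

The left side is $o(T^\mu)$, and (S.19) follows.

If $\mu<1/2$, then (S.5) gives $\mathcal AR^2\ge c-C(U+T^\mu)A$. We have $\mathbb E[R_N^2;\tau<N]=o(T)$ and $\bar{\mathbb E}[UA]\to0$. Telescoping gives $\bar{\mathbb E}A\ge cT^{-\mu}$. Since $\bar{\mathbb E}A\le\bar{\mathbb E}|W_2|+C\epsilon+CT^{\mu-1}$, (S.19) follows again. ∎

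### S.3.4. Proof of Theorem 4.4

Put $y=v-w^*-as$, $Q=\frac12y^\top H^{-1}y$ and $G_a(v)=G(\operatorname{soft}(v,a))$. There is $\delta_0\in(0,\min_{i\in S}|w_i^*|)$, independent of small $a$, such that for $|y|\le\delta_0$,

$$
\langle y,H^{-1}G_a(v)\rangle\ge\tfrac12|y_S|^2,\qquad
\langle y,H^{-1}G(v)\rangle\ge\tfrac12|y|^2-a\sqrt d\,|y_S|-Ca^4. \tag{S.20}
$$

The first inequality follows from (S.1), (S.4) and $e_S=y_S$. The second follows from (S.1) and $v-w^*=y+as$.

The mean field in phase 2 is $\tilde G=(1-a)G_a+aG$. By (S.20) and Young's inequality,

$$
\langle y,H^{-1}\tilde G(v)\rangle\ge\tfrac a2|y|^2-Ca^4\qquad\text{for }|y|\le\delta_0, \tag{S.21}
$$

with $C$ independent of $a$.

Suppose a cycle starts with $|v-w^*|\le|w^*|+1$. By (S.1), the flow $\dot v=-G(v)$ reaches $|v-w^*|\le a$ by a fixed time $t_1$, and stays there. By (S.21), the subsequent flow $\dot v=-\tilde G(v)$ keeps $|y|=O(a)$ and has $|y|\le C_0a^{3/2}$ at a fixed time $t_2$. Here $C_0$ does not depend on $a$. Fix $a$ small, and then fix $t_1$ and $t_2$.

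Say that the cycle *fails* if $|y|>2C_0a^{3/2}$ at the end of phase 2. Both fields are bounded and Lipschitz. By the inequalities of Azuma and Gronwall, the conditional probability of failure is at most $Ce^{-c/\gamma}$.

If the cycle does not fail, then $|y|\le a$ throughout phase 3, so this phase makes no mistakes. It ends with $a/4\le|y|\le a+C\gamma$. Thus $Q$ has increased by a positive constant during the phase, and the next cycle starts in the required ball. By (S.20), each step of the phase has $\mathbb E_n\Delta Q\le C\gamma^2$.

Let $J$ count the cycles completed by time $N$ and before the first failure. Sum $\Delta Q$ over all phase 3 steps that precede both $N$ and the first failure. The sum is at least $cJ-C$, and its mean is at most $CN\gamma^2$. Hence $\mathbb EJ\le C(1+N\gamma^2)$. Phases 1 and 2 last $O(1/\gamma)$ steps, so

$$
\mathbb EM_N\le C\gamma^{-1}(1+N\gamma^2)+CN^2e^{-c/\gamma}.
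$$

Taking $\gamma=N^{-1/2}$ completes the proof. ∎
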